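# Optimal Robust Estimation for Kernel Exponential Families with Arbitrary Kernels and Base Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel exponential family models the log-density as an element of a reproducing kernel Hilbert space. Kanamori, Yokoyama and Kawashima estimated such densities from $\varepsilon$-contaminated data by minimizing a smoothed total variation (STV) distance, and proved the error bound $\varepsilon+n^{-1/4}$ for bounded kernels. We determine what should replace $n^{-1/4}$. First, we give an STV estimator without tuning parameters that needs no boundedness assumption. Under eigenvalue decay $j^{-p}$ it improves their exponent $p/(4p+6)$ to $p/(2p+2)$. For every kernel, we find the minimax risk at the least favorable base measure up to universal constants. Second, for every bounded kernel and every fixed base measure, we give an explicit rate that is optimal, up to logarithms, over the truncations of the kernel. This rate is never worse than the general metric entropy bound by more than logarithms, and it can be polynomially better. Third, we find the exact rate for Sobolev kernels with power-law base measures. We also show that $O(n)$ Monte Carlo samples suffice to handle the normalization constant.

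## 1 Introduction

Real data seldom follow a statistical model exactly, and a small fraction of corrupted observations can ruin a likelihood-based estimator. A robust estimator should pay for a corrupted fraction $\varepsilon$ with an error of order $\varepsilon$, while keeping the sampling error as small as possible. This paper asks how small that sampling error can be for infinite-dimensional exponential families.

### 1.1 Background

The contamination model goes back to Huber [2]. Gao et al. [3] linked robust estimation to generative adversarial networks, and Zhu, Jiao and Jordan [4] studied smoothed Kolmogorov–Smirnov distances for the same purpose. Kanamori, Yokoyama and Kawashima [1] carried this approach over to kernel exponential families. Their generator is a log-density of RKHS norm at most $r$, and their discriminator is the sigmoid of a function of norm at most $U$. For bounded kernels, Theorem 14 of [1] states that, with high probability,

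$$
\mathrm{TV}(P_{f_0},P_{\widehat f_r})\lesssim \varepsilon+\frac rU+\frac U{\sqrt n}.\tag{1}
$$

For fixed $r$, the best choice of $U$ gives $\varepsilon+n^{-1/4}$. They also obtain $\varepsilon+\sqrt{d/n}$ in dimension $d$, and $\varepsilon+n^{-p/(4p+6)}$ when the kernel eigenvalues decay as $j^{-p}$.

The main general alternative is the bound $\varepsilon+\mathcal E_n$ of Yatracos [6] and Chen, Gao and Ren [7], where

$$
\mathcal E_n=\inf_{t>0}\Big\{t+\sqrt{\log(2N(t))/n}\Big\}\tag{2}
$$

and $N(t)$ is the covering number of the model in total variation (TV).

We improve on both bounds.

1. Theorem 4 and Proposition 3 replace $U/\sqrt n$ in (1) by a complexity evaluated at the true distribution. The kernel may be unbounded, the outliers may be adversarial, and neither $r$ nor $U$ has to be chosen.
2. Theorem 6 gives, for every kernel, the minimax risk at the least favorable base measure. Its constants do not depend on the kernel, $r$, $n$ or $\varepsilon$.
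3. Theorem 7 treats every fixed base measure. Proposition 8 shows that the robust risk can be polynomially larger than $\varepsilon$ plus the uncontaminated risk.
4. Theorem 9 gives the exact rate for Sobolev kernels with power-law base measures. For Cauchy-type tails on the line and smoothness two, the sampling term is $n^{-2/5}$. In that case (1) gives $n^{-1/4}$, and (2) is at least of order $n^{-3/8}$.

### 1.2 Related Works

**Minimum Distance Estimators.** For bounded kernels and fixed $r$, the exponent $p/(2p+2)$ is already attainable through (2), by a different estimator. What is new at that exponent is that STV learning attains it, without boundedness and without constants exponential in $r$. Baraud [8] gives TV bounds in terms of the VC dimension of the sets $\{p_f>p_g\}$, which is infinite for the models considered here. Liu and Neykov [9] study robust estimation of bounded star-shaped classes in $L^2$ loss, and question whether (2) has a general matching lower bound. Theorem 9 shows that it has none, even for Sobolev kernels. Tail-dependent changes of rate are known for other density classes [17].

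**Kernel Exponential Family and Kernel Complexity.** Sriperumbudur et al. [5] analyze score matching for this family without contamination. Spectral bounds on localized Rademacher averages are due to Mendelson [10]. They apply to functions with small $L^2$ norm, whereas we must control the sigmoid of a whole RKHS ball. Takhanov [11] relates Kolmogorov widths of a kernel to its worst-case eigenvalues and to excess risk bounds in regression.

**Methods Used in the Proofs.** Rademacher penalties come from [12, 13], and finite-dimensional exponential sieves from [15]. We choose points of maximal volume as in Auerbach's lemma. Lemma 13 adapts the outlier removal argument of Dunagan and Vempala [14], applied to the base measure rather than to the data. Lemma 11 is a Gaussian-prior shift argument of Ziv–Zakai type. Gaussian priors are used for lower bounds in general norms in [16].

**Organization.** Section 2 fixes the notation, and Section 3 studies the STV distance. Section 4 presents the estimator, and Section 5 contains the minimax results. Section 6 treats Monte Carlo approximation, and Section 7 concludes. The proofs are in the appendices.

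## 2 Notations and Definitions

Let $\mathcal X$ be a standard Borel space with a nonzero $\sigma$-finite base measure $\mu$. Let $\mathcal H$ be a separable RKHS with measurable kernel $k$ and norm $\|\cdot\|$. Write $k_x=k(x,\cdot)$ and $\mathcal H_r=\{f\in\mathcal H:\|f\|\le r\}$, where $r>0$. For a measurable function $f$ with $A(f)=\log\int e^f\,d\mu<\infty$, let $P_f$ have density $p_f=e^{f-A(f)}$. The parameter set is $\Theta=\{f\in\mathcal H:A(f)<\infty\}$.

We write $P\phi=\int\phi\,dP$, and $\|\cdot\|_1,\|\cdot\|_2$ for the norms of $L^1(\mu),L^2(\mu)$. The Euclidean norm is $|\cdot|$. The empirical distribution of the observations $X_1,\dots,X_n$ is $P_n$. For $\delta\in(0,1)$, put

$$\zeta=\sqrt{\log(e/\delta)/n}.$$

Constants in $\lesssim$ and $\asymp$ are universal unless a subscript or the text says otherwise.

If $\mu$ is a probability measure and $|f|,|g|\le K$, then $e^{-2K}\le p_f\le e^{2K}$ and

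$$
\begin{aligned}
\mathrm{TV}(P_f,P_g)&\le e^{2K}\|f-g\|_1,\\
\mathrm{KL}(P_f,P_g)&\le\tfrac12e^{2K}\|f-g\|_2^2,\\
\|\log p_f-\log p_g\|_1&\le2e^{2K}\,\mathrm{TV}(P_f,P_g).
\end{aligned}\tag{3}
$$

The first two inequalities follow by differentiating $p_f$ once and $A(f)$ twice along the segment from $f$ to $g$. The third is the mean value theorem for the logarithm.

For $B\subset\mathcal X$ and an integer $m\ge1$, define the width

$$
\kappa_m(B)=\sup_{F\subset B\text{ finite}}\ \inf_{\dim V<m}\ \max_{x\in F}\operatorname{dist}(k_x,V)\in[0,\infty],
$$

where $V$ ranges over affine subspaces of $\mathcal H$. We abbreviate $\kappa_m=\kappa_m(\mathcal X)$. If $\int k(x,x)\,dP<\infty$, we let $\lambda_1(P)\ge\lambda_2(P)\ge\cdots$ be the eigenvalues of $\int k_x\otimes k_x\,dP$. These are the Mercer eigenvalues of $k$ in $L^2(P)$.

## 3 Smoothed Total Variation Distance

The proofs for this section are in Appendix A.

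### 3.1 Definition and Gap to the TV Distance

Let $\sigma(z)=1/(1+e^{-z})$. Following [1], set

$$
\mathcal F_U=\{\sigma(u-b):u\in\mathcal H_U,\ b\in\mathbb R\},\qquad
\mathrm{STV}_U(P,Q)=\sup_{\phi\in\mathcal F_U}(P\phi-Q\phi).
$$

The class $\mathcal F_U$ is closed under $\phi\mapsto1-\phi$. Hence $\mathrm{STV}_U$ is a pseudometric bounded by $\mathrm{TV}$.

**Lemma 1** ([1], Lemma 8)**.** *For $f,g\in\Theta$ and $U>0$,*
$$\mathrm{TV}(P_f,P_g)\le\mathrm{STV}_U(P_f,P_g)+\|f-g\|/U.$$

### 3.2 Complexity of the Discriminators

Let $\xi_1,\xi_2,\dots$ be independent random signs, and define

$$
\widehat{\mathfrak R}(U)=\mathbb E_\xi\sup_{\phi\in\mathcal F_U}\frac1n\sum_{i=1}^n\xi_i\phi(X_i).
$$

Let $\mathfrak R_n(P,U)$ be its expectation when the sample is i.i.d. from $P$.

The finite-dimensional bound of [1] uses that $\sigma$ is bounded and monotone, while (1) uses that it is Lipschitz. The next lemma combines a dimension bound on one subspace with a norm bound on the remainder, and loses no logarithm.

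**Lemma 2.** *Let $\psi:\mathbb R\to[0,1]$ be Lipschitz with $|\psi'(z)|\le e^{-|z|}$ almost everywhere. Let $E\subset\mathbb R^N$ be a linear subspace of dimension at most $m$, where $m\ge1$, and let $h_1,\dots,h_N\in\mathcal H$. Then*

$$
\mathbb E_\xi\sup_{v\in E,\ \|u\|\le1}\ \sum_{i=1}^N\xi_i\,\psi(v_i+\langle u,h_i\rangle)\lesssim\Big(Nm+\sum_{i=1}^N\|h_i\|^2\Big)^{1/2}.
$$

**Proposition 3.** *Let $P$ be a probability measure and $U>0$.*

*(a) If $\int k(x,x)\,dP<\infty$, then*
$$\mathfrak R_n(P,U)\lesssim n^{-1/2}\Big(1+\sum_j\min\{1,U^2\lambda_j(P)\}\Big)^{1/2}.$$

*(b) For every finite measurable partition $\{B_j\}$ of $\mathcal X$,*
$$\mathfrak R_n(P,U)\lesssim\sum_j\min\Big\{P(B_j),\ \inf_{m\ge1}\sqrt{P(B_j)\big(m+U^2\kappa_m(B_j)^2\big)/n}\Big\}.$$

In part (b), a complicated region is charged only in proportion to the square root of its probability. This is the source of the improvement over (2).

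## 4 Estimation with STV Distance without Tuning Parameters

We allow more contamination than Assumption (C) of [1]. The proofs for this section are in Appendix B.

**Assumption (C′).** Let $f_0\in\Theta$ and $\varepsilon\in[0,1]$. A sample of size $n$ is drawn i.i.d. from some $P_\varepsilon$ with $\mathrm{TV}(P_{f_0},P_\varepsilon)\le\varepsilon$. An adversary inspects it and replaces at most $\varepsilon n$ points. The result is $X_1,\dots,X_n$.

The constrained estimator $\widehat f_r$ of [1] minimizes $\mathrm{STV}_U(P_f,P_n)$ over $\mathcal H_r\cap\Theta$. To remove $r$ and $U$, we penalize the discriminator by its empirical complexity, and the generator by a concave conjugate of that complexity:

$$
D(f)=\sup_{U>0}\big\{\mathrm{STV}_U(P_f,P_n)-3\widehat{\mathfrak R}(U)\big\},\qquad
\Omega(t)=\inf_{U>0}\big\{t/U+6\widehat{\mathfrak R}(U)\big\},
$$

$$
\min_{f\in\Theta}\ D(f)+\Omega(\|f\|)\ \longrightarrow\ \widehat f.\tag{4}
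$$

All estimators defined by minimization need only be within $1/n$ of the infimum.

**Theorem 4.** *Assume (C′), and put*
$$\tau_n(f_0)=\inf_{U>0}\big\{\|f_0\|/U+\mathfrak R_n(P_{f_0},U)\big\}.$$
*With probability at least $1-\delta$,*

$$\mathrm{TV}(P_{f_0},P_{\widehat f})\lesssim\varepsilon+\tau_n(f_0)+\zeta.$$

*On the same event, for all $r\ge\|f_0\|$ and $U>0$,*
$$\mathrm{TV}(P_{f_0},P_{\widehat f_r})\lesssim\varepsilon+r/U+\mathfrak R_n(P_{f_0},U)+\zeta.$$

To state a bound that depends on the kernel alone, define

$$
\rho_n(r)=\max_{1\le m\le n}\min\Big\{\sqrt{\frac mn},\ \frac{r\kappa_m}{\sqrt m}\Big\},\qquad\bar\rho_n(r)=\max\{\rho_n(r),n^{-1/2}\}.
$$

**Corollary 5.** *Let $f_0\in\Theta$ and $\|f_0\|\le r$.*

*(a) For every kernel, $\tau_n(f_0)\to0$ as $n\to\infty$, and $\tau_n(f_0)\lesssim\bar\rho_n(r)$.*

*(b) If $\lambda_j(P_{f_0})\le\Lambda^2j^{-p}$ for all $j$, where $p>1$, then*
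$$\tau_n(f_0)\lesssim_p(\Lambda r)^{1/(p+1)}\,n^{-p/(2p+2)}+n^{-1/2}.$$

If $\dim\mathcal H=d$, then $\kappa_{d+1}=0$ and $\rho_n(r)\le\sqrt{d/n}$ for every $r$. If $k(x,x)\le1$, then $\kappa_m\le1$ and $\rho_n(r)\le\sqrt r\,n^{-1/4}$. Part (a) therefore contains both main rates of [1]. The exponent in part (b) exceeds $1/4$ for every $p>1$, whereas $p/(4p+6)$ is always below $1/4$.

## 5 Minimax Accuracy of Density Estimation

Define the minimax risk

$$
\mathfrak M_\varepsilon(k,\mu)=\inf_{\widehat P}\ \sup_{f_0\in\mathcal H_r\cap\Theta}\ \sup_{\text{(C′)}}\ \mathbb E\,\mathrm{TV}(P_{f_0},\widehat P).
$$

The estimator may output any probability measure and may depend on $k,\mu,r,\varepsilon$. We consider only base measures for which $\mathcal H_r\cap\Theta$ is nonempty. The lower bounds below do not use the adversarial step of (C′), so they also hold for i.i.d. contamination. The proofs are in Appendix C.

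### 5.1 Least Favorable Base Measure

Bound (1) is uniform in $\mu$. The best bound of this kind is the following.

**Theorem 6.** *For every kernel $k$ and all $r>0$, $n\ge1$, $\varepsilon\in[0,1]$,*

$$\sup_\mu\mathfrak M_\varepsilon(k,\mu)\asymp\min\{\varepsilon,r\kappa_1\}+\rho_n(r).$$

*If $r\kappa_1>\varepsilon+n^{-1/2}$, the estimator (4) attains this rate. Otherwise the constant estimator $P_0$ does.*

**Example 1.** On $\mathcal X=\mathbb N$, let $k(i,j)=i^{1-p}\mathbf 1[i=j]$ with $p>1$. Every $k_i$ is within $m^{(1-p)/2}$ of the span of $k_1,\dots,k_{m-1}$. Hence $\lambda_{2m}(P)\le m^{-p}$ for every $P$. Conversely, among $2m$ orthonormal vectors, one has squared distance at least $1/2$ from any given $m$-dimensional subspace. Thus $\kappa_m\asymp_pm^{(1-p)/2}$ and $\rho_n(1)\asymp_pn^{-p/(2p+2)}$. So the exponent in Corollary 5(b) cannot be improved.

### 5.2 Fixed Base Measure

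In this subsection, $\mu$ is a probability measure and $k(x,x)\le1$. Call a finite family $g_1,\dots,g_N\in\mathcal H$ *admissible on* a measurable set $S$ if

$$
\sum_j\|g_j\|^2\le1,\qquad\int_S\Big(\sum_jv_jg_j\Big)^2d\mu\le\frac{|v|^2}n\quad\text{for all }v\in\mathbb R^N.
$$

The second condition says that no unit combination can be reliably detected from the observations in $S$. Define

$$
\eta_n(k,\mu)=\sup\Big\{\int_S\Big(\sum_jg_j^2\Big)^{1/2}d\mu\ :\ S\text{ measurable},\ (g_j)\text{ admissible on }S\Big\}.\tag{5}
$$

The *truncation* of $k$ to $S$ is $k_S(x,x')=\mathbf 1_S(x)k(x,x')\mathbf 1_S(x')$. Its ball of radius $r$ is $\{\mathbf 1_Sf:f\in\mathcal H_r\}$. Let $\Delta$ be the TV diameter of $\{P_f:f\in\mathcal H_r\}$.

**Theorem 7.** *For every such pair $(k,\mu)$, with $\eta_n=\eta_n(k,\mu)$,*

$$
\mathfrak M_\varepsilon(k,\mu)\le\sup_S\mathfrak M_\varepsilon(k_S,\mu)\lesssim_r\varepsilon+(\eta_n+n^{-1/2})\log^{5/2}(en),
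$$

$$
\sup_S\mathfrak M_\varepsilon(k_S,\mu)+n^{-1/2}\gtrsim_r\min\{\varepsilon,\Delta\}+\eta_n.
$$

*The upper bound for $k$ is attained by (4) with a finite-rank kernel constructed from $k,\mu,n$ alone.*

**Remark 1.** Up to logarithms, Theorem 7 is never worse than (2), because
$$\eta_n\lesssim_r\mathcal E_n+\sqrt{\log(en)/n}.$$
Indeed, by (3), $\mathrm{TV}(P_f,P_g)\le t$ implies $\|f-g-c\|_1\lesssim_rt$ for a constant $|c|\le2r$. Round $c$ to a grid of mesh $n^{-1/2}$. This covers every truncated model at radius $O_r(t+n^{-1/2})$ with $O_r(\sqrt n\,N(t))$ distributions. The claim follows from Yatracos's bound and the second inequality of Theorem 7 with $\varepsilon=0$.

One might hope to replace $\eta_n$ in the upper bound by the uncontaminated risk $\mathfrak M_0(k,\mu)$. This fails by a polynomial factor.

**Proposition 8.** *Let $r=1$. For infinitely many $n$, there is a pair $(k,\mu)$ as above such that, with $\varepsilon=8n^{-1/2}$,*
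$$\mathfrak M_0(k,\mu)\lesssim n^{-1/2},\qquad\mathfrak M_\varepsilon(k,\mu)\gtrsim n^{-2/5}.$$

In this example a region of small probability carries most of the information, and the contamination erases it. This is why truncations appear in Theorem 7.

### 5.3 Sobolev Kernels with Heavy-Tailed Base Measures

Let $\mathcal H$ be the Sobolev space $H^s(\mathbb R^d)$ with integer $s>d/2$, normed so that $k(x,x)\le1$. Up to an equivalent norm, this is the RKHS of a Matérn kernel. Let $\mu$ be the probability measure with density proportional to $(1+|x|)^{-\alpha}$, where $\alpha>d$. Put

$$\beta_1=\frac s{2s+d},\qquad\beta_2=\frac{2\alpha-d}{2\alpha+2d}.$$

For this model neither truncations nor logarithms are needed.

**Theorem 9.** *Suppose that $\beta_1\ne\beta_2$. For all large $n$ and all $\varepsilon\in[0,1]$, with constants depending on $r,s,d,\alpha$,*

$$
\mathfrak M_\varepsilon(k,\mu)\asymp\varepsilon+n^{-\min\{\beta_1,\beta_2\}},\qquad\text{whereas}\qquad\mathcal E_n\gtrsim n^{-(2\alpha-d)/(4\alpha)}.
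$$

The entropy bound is therefore polynomially suboptimal whenever $s>\alpha-d/2$. The packing in the proof lies in a TV ball whose radius is comparable to its separation, so local covering numbers meet the same obstruction.

## 6 Approximation of Expectation

Let $Z_1,\dots,Z_\ell$ be i.i.d. with $\mu$-density $q$. As in [1], let $\widehat P_f$ put mass proportional to $e^{f(Z_j)}/q(Z_j)$ on $Z_j$, and let $\widetilde f_r$ minimize $\mathrm{STV}_U(\widehat P_f,P_n)$ over $\mathcal H_r$. To reach the finite-dimensional rate, [1] takes $\ell$ of order $n^2$, and its authors expect that $\ell=O(n)$ should be enough. The next theorem confirms this. Its proof is in Appendix D.

**Theorem 10.** *Assume (C′) with $f_0\in\mathcal H_r\subset\Theta$, and suppose that $p_f\le Wq$ for all $f\in\mathcal H_r$. Take $U=r/\bar\rho_n(r)$. With probability at least $1-\delta$,*

$$
\mathrm{TV}(P_{f_0},P_{\widetilde f_r})\lesssim\varepsilon+\big(1+W\sqrt{n/\ell}\big)\big(\bar\rho_n(r)+\zeta\big).
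$$

If $\mu$ is a probability measure and $k(x,x)\le K^2$, one may take $q=1$ and $W=e^{2Kr}$. For fixed $K$ and $r$, the choice $\ell=n$ then preserves the rate in any dimension.

## 7 Concluding Remarks

The rates $\sqrt{d/n}$ and $n^{-1/4}$ of [1] are special cases of the width formula $\rho_n(r)$, which gives the best bound that is uniform over base measures. For a fixed base measure, the quantity $\eta_n$ accounts for where the kernel is complicated, and it can be polynomially smaller than the entropy bound.

Several limitations remain. Theorem 7 has a logarithmic gap and constants exponential in $r$, and its lower bound concerns the worst truncation of the kernel. Our results are statistical: like the estimators of [1], the estimator (4) requires nonconvex optimization, and we claim no bound on its running time.

## Appendix A. Proofs for Section 3

We use symmetrization, contraction, the Sudakov–Fernique inequality and Dudley's bound in their standard forms [20].

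### A.1 Proof of Lemma 1

We recall the argument of [1]. The claim is trivial unless $f\neq g$ and $c=U/\|f-g\|>1$. In that case $\phi=\sigma(c\log(p_f/p_g))$ belongs to $\mathcal F_U$. With $t=\max\{p_f/p_g,\,p_g/p_f\}$,

$$
\mathrm{TV}(P_f,P_g)-(P_f-P_g)\phi=\int\min\{p_f,p_g\}\,\frac{t-1}{1+t^c}\,d\mu\le\frac1c,
$$

because $t^c\ge c(t-1)$. ∎

### A.2 Proof of Lemma 2

*Step 1: reduction to small perturbations.* Let $T=N^{-1}\sum_i\|h_i\|^2$. The operator $N^{-1}\sum_ih_i\otimes h_i$ has trace $T$, so at most $T$ of its eigenvalues exceed one. Let $\Pi$ be the projection onto the corresponding eigenvectors. Enlarge $E$ by the vectors $(\langle\Pi u,h_i\rangle)_i$ to obtain a subspace $E'$ of dimension $m'\le m+T$. Put

$$Z=\{(\langle u-\Pi u,h_i\rangle)_i:\|u\|\le1\}.$$

Every $z\in Z$ satisfies $|z|^2\le N$. For a standard Gaussian vector $\mathbf g$, we have $\mathbb E\sup_{z\in Z}\langle\mathbf g,z\rangle\le\sqrt{NT}$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. It therefore suffices to bound

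$$\Gamma=\mathbb E\sup_{v\in E',\,z\in Z}\langle\mathbf g,\psi(v+z)\rangle,$$

where $\psi$ acts coordinatewise.

*Step 2: increments.* For real $t$ and $y$, we have $(1+y^2)e^{-|y|}\le1$ and $1+t^2\le2(1+y^2)(1+(t+y)^2)$. Hence $|\psi'(t+z_i)|\le2(1+z_i^2)/(1+t^2)$. Integrating in $t$ gives

$$
a_i:=|\psi(v_i+z_i)-\psi(v_i'+z_i)|\le2(1+z_i^2)\,|\arctan v_i-\arctan v_i'|.
$$

Let $\varrho(v,v')=N^{-1}\sum_i|\arctan v_i-\arctan v_i'|$. Since $a_i\le1$, the Cauchy–Schwarz inequality gives

$$\sum_ia_i^2\le\sum_ia_i^{1/2}\le(4N)^{1/2}\big(N\varrho(v,v')\big)^{1/2}.$$

As $\psi$ is 1-Lipschitz, it follows that

$$
|\psi(v+z)-\psi(v'+z')|^2\le4N\varrho(v,v')^{1/2}+2|z-z'|^2.\tag{6}
$$

*Step 3: comparison.* An $\ell_1$ metric is of negative type, and so is its square root [19]. Thus there is a centered Gaussian process $(G_v)_{v\in E'}$, independent of $\mathbf g$, with $\mathbb E(G_v-G_{v'})^2=\varrho(v,v')^{1/2}$. By (6) and Sudakov–Fernique,

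$$\Gamma\le2\sqrt N\,\mathbb E\sup_vG_v+\sqrt{2NT}.$$

Haussler's theorem [18] states that a class of $[0,1]$-valued functions with pseudo-dimension at most $m'$ has $L^1$ covering number at most $e(m'+1)(2e/t)^{m'}$ at radius $t\le1$, under every probability measure. The pseudo-dimension of $E'$ is $m'$, and composition with $\arctan$ preserves it. The covering number of $E'$ at radius $t\le\pi^{1/4}$ in the metric $\varrho^{1/4}$ is therefore at most $e(m'+1)(2e\pi/t^4)^{m'}$. The diameter in this metric is at most $\pi^{1/4}$.

Dudley's bound now gives $\mathbb E\sup_vG_v\lesssim\sqrt{m+T}$. Hence $\Gamma\lesssim\sqrt{N(m+T)}$. ∎

### A.3 Proof of Proposition 3

Fix points $x_1,\dots,x_N$ and an affine subspace $V=h_0+V_0$ with $\dim V_0<m$. Write $k_{x_i}=h_0+w_i+e_i$, where $w_i\in V_0$ and $\|e_i\|=\operatorname{dist}(k_{x_i},V)$. Then

$$
u(x_i)-b=\big(\langle u,h_0\rangle-b+\langle u,w_i\rangle\big)+\langle u/U,\,Ue_i\rangle.
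$$

As $(u,b)$ varies, the vector of bracketed terms stays in a subspace of dimension at most $m$. Since $\sigma'(z)\le e^{-|z|}$, Lemma 2 yields

$$
\mathbb E_\xi\sup_{\phi\in\mathcal F_U}\sum_{i=1}^N\xi_i\phi(x_i)\lesssim\Big(Nm+U^2\sum_{i=1}^N\operatorname{dist}(k_{x_i},V)^2\Big)^{1/2}.\tag{7}
$$

For (a), let $V$ be spanned by the eigenvectors with $U^2\lambda_j(P)>1$. Then $\int\operatorname{dist}(k_x,V)^2dP$ is the sum of the remaining eigenvalues. Take expectations in (7) and use Jensen's inequality.

For (b), split the Rademacher sum over the cells. Suppose that $B_j$ contains $N_j$ sample points. Its contribution is at most $N_j$. By (7), with $V$ chosen for these points, it is also at most a constant times $\{N_j(m+U^2\kappa_m(B_j)^2)\}^{1/2}$. Now use $\mathbb EN_j=nP(B_j)$ and Jensen's inequality. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4

Write $\mathcal L(f)=D(f)+\Omega(\|f\|)$. This is a continuous function of $(p_f,\|f\|)$ in the separable space $L^1(\mu)\times\mathbb R$. A measurable approximate minimizer can therefore be selected from a fixed countable set.

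*Step 1: a deterministic inequality.* By Lemma 1 and the triangle inequality, for all $f,g\in\Theta$ and $U>0$,

$$
\mathrm{TV}(P_f,P_g)\le D(f)+D(g)+6\widehat{\mathfrak R}(U)+\frac{\|f\|+\|g\|}U.
$$

The function $\Omega$ is concave and nonnegative on $[0,\infty)$, so it is subadditive. Taking the infimum over $U$ gives $\mathrm{TV}(P_f,P_g)\le\mathcal L(f)+\mathcal L(g)$. In particular,

$$\mathrm{TV}(P_{f_0},P_{\widehat f})\le2\mathcal L(f_0)+1/n.\tag{8}$$

*Step 2: a clean sample.* Use a maximal coupling of $P_\varepsilon$ and $P_{f_0}$. By Hoeffding's inequality, there are i.i.d. $Y_i\sim P_{f_0}$ such that, with probability at least $1-\delta/2$, the fraction of indices with $X_i\ne Y_i$ is at most $2\varepsilon+\zeta$.

Let $S^Y(U)$ and $R^Y(U)$ denote $\mathrm{STV}_U(P_{f_0},P_n)$ and $\widehat{\mathfrak R}(U)$ computed from the $Y_i$. Changing one point changes either quantity by at most $1/n$. On the above event, both are therefore within $2\varepsilon+\zeta$ of their observed versions, for all $U$.

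*Step 3: uniformity in $U$.* Put $R(U)=\mathfrak R_n(P_{f_0},U)$. The functions $S^Y$, $R^Y$ and $R$ are nondecreasing, and $\mathbb ES^Y(U)\le2R(U)$ by symmetrization. For $j\ge1$, let

$$I_j=\{U>0:\ j-1\le\sqrt n\,R(U)<j\}.$$

If $I_j$ is nonempty, monotone convergence gives

$$
\sqrt n\,\mathbb E\sup_{I_j}S^Y\le2j,\qquad\sqrt n\,\mathbb E\sup_{I_j}R^Y\le j,\qquad\sqrt n\,\mathbb E\inf_{I_j}R^Y\ge j-1.
$$

Let $y=\sqrt{\log(20/\delta)/2}$ and $y_j=y+j/5$. Apply McDiarmid's inequality to these three variables. Outside an event of probability $3\sum_je^{-2y_j^2}\le10e^{-2y^2}=\delta/2$, we have, for all $j$ and $U\in I_j$,

$$\sqrt n\,S^Y(U)\le2j+y_j,\qquad j-1-y_j\le\sqrt n\,R^Y(U)\le j+y_j.$$

Consequently, for a universal $C$ and all $U>0$,

$$S^Y(U)\le3R^Y(U)+C\zeta,\qquad R^Y(U)\le2R(U)+C\zeta.$$

*Step 4: conclusion.* Steps 2 and 3 give $D(f_0)\lesssim\varepsilon+\zeta$ and $\Omega(\|f_0\|)\lesssim\tau_n(f_0)+\varepsilon+\zeta$. With (8), this proves the first claim. They also give

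$$\mathrm{STV}_U(P_{f_0},P_n)\lesssim\varepsilon+\mathfrak R_n(P_{f_0},U)+\zeta\quad\text{for all }U.\tag{9}$$

By Lemma 1 and the definition of $\widehat f_r$,
$$\mathrm{TV}(P_{f_0},P_{\widehat f_r})\le2\,\mathrm{STV}_U(P_{f_0},P_n)+2r/U+1/n.$$
This proves the second claim. ∎

### B.2 Proof of Corollary 5

Apply Proposition 3(b) to $\{x:k(x,x)\le M\}$ and its complement. Letting $n\to\infty$ and then $M\to\infty$ shows that $\mathfrak R_n(P_{f_0},U)\to0$ for each $U$. Hence $\tau_n(f_0)\to0$.

Write $\bar\rho=\bar\rho_n(r)$. If $\bar\rho=1$, the second claim of (a) is trivial. Otherwise let $m=\lfloor n\bar\rho^2\rfloor+1\le n$ and $U=r/\bar\rho$. Since $\sqrt{m/n}>\rho_n(r)$, the definition of $\rho_n(r)$ forces $r\kappa_m/\sqrt m\le\bar\rho$. Thus

$$m\le2n\bar\rho^2,\qquad U^2\kappa_m^2\le m.\tag{10}$$

Proposition 3(b) with one cell gives $\mathfrak R_n(P,U)\lesssim\bar\rho$ for every $P$. This proves (a).

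For (b), comparison with an integral gives
$$\sum_j\min\{1,U^2\Lambda^2j^{-p}\}\le\tfrac p{p-1}(U\Lambda)^{2/p}.$$
Use Proposition 3(a) with $U\Lambda=(\Lambda r\sqrt n)^{p/(p+1)}$. ∎

## Appendix C. Proofs for Section 5

Integrating the tail in Theorem 4 gives

$$\mathbb E\,\mathrm{TV}(P_{f_0},P_{\widehat f})\lesssim\varepsilon+\tau_n(f_0)+n^{-1/2}.\tag{11}$$

We also use the usual two-point argument. If two members of the model are at TV distance $t\le\varepsilon$, a sample from the first is a permitted contamination of the second. Hence $\mathfrak M_\varepsilon\ge t/2$.

### C.1 Proof of Theorem 6

*Upper bound.* Note that $\rho_n(r)\ge\min\{n^{-1/2},r\kappa_1\}$. If $r\kappa_1>\varepsilon+n^{-1/2}$, the bound follows from (11) and Corollary 5(a).

Otherwise, every $f\in\mathcal H_r$ has oscillation at most $2r\kappa_1$. Then $\mu$ is finite and $p_f\ge e^{-2r\kappa_1}p_0$. Hence
$$\mathrm{TV}(P_f,P_0)\le2r\kappa_1\le2\min\{\varepsilon,r\kappa_1\}+2\rho_n(r).$$

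*Choice of points.* Fix $m\le n$ and $0<\kappa<\kappa_m$. There is a finite set $F$ such that every affine subspace of dimension less than $m$ is farther than $\kappa$ from some $k_x$ with $x\in F$. Choose $x_0,\dots,x_m\in F$ to maximize the volume of the simplex with vertices $k_{x_i}$. This volume is positive.

By maximality, $k_{x_i}$ is a farthest point of $\{k_x:x\in F\}$ from the affine hull of the other vertices. Its residual $e_i$ after projection onto that hull therefore has norm greater than $\kappa$. The function $h_i=e_i/\|e_i\|^2$ satisfies $\|h_i\|<1/\kappa$ and $h_i(x_j)=c_i+\mathbf 1[i=j]$ for some constant $c_i$.

*A hypercube of distributions.* Let $m'=\lfloor(m+1)/2\rfloor\in[m/2,m]$, and let $\mu$ be uniform on $x_0,\dots,x_{2m'-1}$. For $a>0$ and $\omega\in\{\pm1\}^{m'}$, put

$$f_\omega=a\sum_{i=1}^{m'}\omega_i(h_{2i-2}-h_{2i-1}).$$

The distribution $P_{f_\omega}$ gives masses $(1\pm\omega_i\tanh a)/(2m')$ to the $i$th pair of points. With $d_H$ the Hamming distance,

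$$\mathrm{TV}(P_{f_\omega},P_{f_{\omega'}})=\tanh(a)\,d_H(\omega,\omega')/m'.$$

The KL divergence between neighboring vertices is at most $2a^2/m'$.

Take $a=\frac16\min\{\sqrt{m/n},\,r\kappa/\sqrt m\}$. By Pinsker's inequality, the $n$-sample laws of neighbors are within TV distance $1/2$. Given an estimator $\widehat P$, let $\widehat\omega$ index the nearest vertex. Assouad's argument [21] shows that $d_H(\widehat\omega,\omega)/m'$ has mean at least $1/4$ under the uniform prior.

The prior mean of $\|f_\omega\|^2$ is at most $4m'a^2/\kappa^2\le r^2/9$. So at most a fraction $1/9$ of the vertices lie outside $\mathcal H_r$. Since $d_H/m'\le1$, some vertex in $\mathcal H_r$ has $\mathbb E\,d_H(\widehat\omega,\omega)/m'\ge1/4-1/9$. At that vertex,

$$\mathbb E\,\mathrm{TV}(\widehat P,P_{f_\omega})\ge\tfrac12\,\mathbb E\,\mathrm{TV}(P_{f_{\widehat\omega}},P_{f_\omega})\gtrsim a.$$

Letting $\kappa\uparrow\kappa_m$ and maximizing over $m$ gives the term $\rho_n(r)$.

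Finally, take $m=1$ and $a=\frac12\min\{\varepsilon,r\kappa\}$. Both vertices lie in $\mathcal H_r$, and their TV distance is $\tanh a\le\varepsilon$. The two-point argument gives the term $\min\{\varepsilon,r\kappa_1\}$. ∎

### C.2 Three Lemmas for a Fixed Base Measure

Throughout this subsection, $\mu$ is a probability measure and $k(x,x)\le1$.

**Lemma 11.** *If $g_1,\dots,g_N$ is admissible on $S$ and $G=(\sum_jg_j^2)^{1/2}$, then*
$$\mathfrak M_0(k_S,\mu)+n^{-1/2}\gtrsim_r\int_SG\,d\mu.$$

*Proof.* Let $a=\min\{r,1\}/5$. For $\theta\in\mathbb R^N$, put $g_\theta=\sum_j\theta_jg_j$ and $f_\theta=a\mathbf 1_Sg_\theta$. Let $K_t=\{\theta:\|g_\theta\|\le t\}$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^N$. By Markov's inequality, $K_4$ has Gaussian measure at least $15/16$. For $\theta\in K_5$, the function $f_\theta$ belongs to the truncated model and $|f_\theta|\le1$.

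By projecting, at the cost of a factor two in the risk, we may assume that the estimator $\widehat P$ takes values in the compact set $\{P_{f_\theta}:\theta\in K_5\}$. Let $\widehat p$ be its density and $\widehat h=\log\widehat p-\mu(\log\widehat p)$. Since $\log p_{f_\theta}-\mu(\log p_{f_\theta})=f_\theta-\mu f_\theta$, (3) gives, for $\theta\in K_5$,

$$\|\widehat h-f_\theta\|_1\le4e^2\,\mathrm{TV}(\widehat P,P_{f_\theta})+|\mu f_\theta|.\tag{12}$$

By admissibility, the linear form $\theta\mapsto\mu f_\theta$ has norm at most $an^{-1/2}$. Thus $\int|\mu f_\theta|\,\varphi(\theta)\,d\theta\le an^{-1/2}$.

Fix $x\in S$ with $G(x)>0$, and let $v=(g_j(x)/G(x))_j$. Then $|v|=1$, $\|g_v\|\le1$ and $f_{\theta+v}(x)-f_\theta(x)=aG(x)$. For $\theta\in K_4$ we have $\theta+v\in K_5$. By (3) and admissibility,
$$n\,\mathrm{KL}(P_{f_\theta},P_{f_{\theta+v}})\le e^2a^2/2<1/2.$$

Let $\pi(\theta)$ be the probability under $P_{f_\theta}^{\otimes n}$ that $|\widehat h(x)-f_\theta(x)|\ge aG(x)/2$. Pinsker's inequality gives $\pi(\theta)+\pi(\theta+v)\ge1/2$ on $K_4$. Also $\int\min\{\varphi(\theta),\varphi(\theta+v)\}\,d\theta>0.6$. Hence

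$$
2\int_{K_5}\pi\varphi\ \ge\ \frac12\int_{K_4}\min\{\varphi(\theta),\varphi(\theta+v)\}\,d\theta\ \ge\ \frac12\Big(0.6-\frac1{16}\Big)\ \ge\ \frac14.
$$

Integrating over $x\in S$, we obtain

$$\int_{K_5}\mathbb E_\theta\|\widehat h-f_\theta\|_1\,\varphi(\theta)\,d\theta\ge\frac a{16}\int_SG\,d\mu.$$

Together with (12), this proves the lemma. ∎

**Lemma 12.** *Let $\{B_j\}$ be a finite measurable partition of $\mathcal X$. Let $E_j\subset\mathcal H$ be subspaces of finite dimension $m_j$ such that $\int_{B_j}u^2d\mu\le\gamma_j\|u\|^2$ for all $u\perp E_j$. Then*

$$\mathfrak M_\varepsilon(k,\mu)\lesssim_r\varepsilon+\sum_j\Big\{\mu(B_j)\Big(\gamma_j+\frac{m_j+1}n\Big)\Big\}^{1/2}.$$

*Proof.* Give the finite-dimensional space $\mathcal H'=\{\sum_j\mathbf 1_{B_j}u_j:u_j\in E_j\}$ any inner product, and apply (4) with this RKHS. Let $\Pi_j$ be the orthogonal projection of $\mathcal H$ onto $E_j$, and put $f_0'=\sum_j\mathbf 1_{B_j}\Pi_jf_0$. Then $|f_0'|\le r$. By (3) and Cauchy–Schwarz,

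$$t:=\mathrm{TV}(P_{f_0},P_{f_0'})\le re^{2r}\sum_j\sqrt{\mu(B_j)\gamma_j}.$$

The data satisfy (C′) for the target $f_0'$ at level $\min\{1,\varepsilon+t\}$. For the kernel of $\mathcal H'$, we have $\kappa_{m_j+1}(B_j)=0$. Proposition 3(b) with $U\to\infty$ therefore gives

$$\tau_n(f_0')\lesssim_r\sum_j\sqrt{\mu(B_j)(m_j+1)/n}.$$

This sum is at least $n^{-1/2}$, so (11) completes the proof. ∎

The last lemma produces such a partition from $\eta_n$. Write $L_n=\log(en)$ and $\bar\eta=\eta_n(k,\mu)+n^{-1/2}$.

**Lemma 13.** *Let $\mu(B)>0$ and $\gamma=64L_n^2\bar\eta^2/\mu(B)$. There are a measurable $S\subset B$ with $\mu(S)\ge\mu(B)/2$ and a subspace $E\subset\mathcal H$ with $\dim E\le2n\gamma$ such that*
$$\int_Su^2d\mu\le3L_n\gamma\,\|u\|^2\quad\text{for all }u\perp E.$$

*Proof.* Note that $\gamma\ge1/n$. Start with $S=B$, and let $E$ be spanned by the eigenvectors of $\int_Bk_x\otimes k_x\,d\mu$ with eigenvalue at least $\gamma$. This operator has trace at most one, so $\dim E\le n$.

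Repeat the following while $m=\dim E>2n\gamma$. Let $T_S$ be the operator on $E$ with $\langle u,T_Su\rangle=\int_Su^2d\mu$. Let $\lambda_1,\dots,\lambda_N$ be its eigenvalues that are at least $\gamma$, with orthonormal eigenvectors $u_1,\dots,u_N$.

*Case 1: $N\le m/2$.* Replace $E$ by the span of $u_1,\dots,u_N$.

*Case 2: $N>m/2$.* Put $g_j=u_j\sqrt{\gamma/(N\lambda_j)}$ and $G=(\sum_jg_j^2)^{1/2}$. Then $\sum_j\|g_j\|^2\le1$. The $g_j$ are orthogonal on $S$, with $\int_Sg_j^2d\mu=\gamma/N\le1/n$. They are therefore admissible on $S$, so

$$\int_SG\,d\mu\le\bar\eta,\qquad\int_SG^2d\mu=\gamma.$$

Remove from $S$ the set $Q=\{x\in S:G(x)>\gamma/(2\bar\eta)\}$. Markov's inequality and the bound $\int_{S\setminus Q}G^2d\mu\le\gamma/2$ give

$$\mu(Q)\le2\bar\eta^2/\gamma,\qquad\int_QG^2d\mu\ge\gamma/2.$$

We now count the steps. For fixed $E$, the potential $\Phi(S)=\log\det(I+T_S/\gamma)$ lies in $[0,mL_n]$. By concavity of $\log\det$, Case 2 decreases it by at least

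$$
\operatorname{tr}\big((\gamma I+T_S)^{-1}T_Q\big)\ge\sum_{j\le N}\frac1{2\lambda_j}\int_Qu_j^2\,d\mu=\frac N{2\gamma}\int_QG^2d\mu\ge\frac m8.
$$

So Case 2 occurs at most $8L_n$ times for each $E$. Case 1 at least halves the dimension, so it occurs at most $2L_n$ times. The procedure therefore stops, and the total mass removed is at most $16L_n^2\cdot2\bar\eta^2/\gamma=\mu(B)/2$.

At the end, $E^\perp$ is the orthogonal sum of at most $3L_n$ discarded subspaces. On each of them, $\int_Su^2d\mu\le\gamma\|u\|^2$ held when it was discarded. This remains true because $S$ only shrinks. The Cauchy–Schwarz inequality gives the claim. ∎

### C.3 Proof of Theorem 7

Apply Lemma 13 to $\mathcal X$, set aside the resulting subset, and repeat on what remains. After at most $\lceil\log_2n\rceil$ rounds, the remainder has mass at most $1/n$. For the remainder, take $E_j=\{0\}$ and $\gamma_j=1/n$.

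Every cell of this partition contributes at most a constant times $L_n^{3/2}\bar\eta$ to the sum in Lemma 12. Hence $\mathfrak M_\varepsilon(k,\mu)\lesssim_r\varepsilon+L_n^{5/2}\bar\eta$. Definition (5) gives $\eta_n(k_S,\mu)\le\eta_n(k,\mu)$, so the same bound holds for every truncation.

For the lower bound, Lemma 11 gives the term $\eta_n$. The model is connected in TV by (3), so it contains pairs at every distance below $\Delta$. The two-point argument gives the term $\min\{\varepsilon,\Delta\}$. ∎

### C.4 Proof of Proposition 8

Let $n=m^5$ with $m$ large, and let $\mathcal X=\{1,2\}\times\{1,\dots,m\}$. Let $\mu$ be uniform on each of the two rows, with total mass $m^{-2}$ on the first. The RKHS consists of the functions

$$f_\theta(1,i)=\theta_i,\qquad f_\theta(2,i)=m^{-3/2}\theta_i,\qquad\|f_\theta\|=|\theta|,\quad\theta\in\mathbb R^m.$$

*Without contamination.* For $|\theta|\le1$, we have $|A(f_\theta)|\lesssim m^{-3/2}$. The statistic $m^3P_n(\{(1,i)\})$ has mean $e^{\theta_i-A(f_\theta)}$ and standard deviation $O(1/m)$. Clip it to $[1/e,e]$ and take the logarithm. The result $\widehat\theta_i$ satisfies $\mathbb E|\widehat\theta_i-\theta_i|\lesssim1/m$. By (3),

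$$\mathbb E\,\mathrm{TV}(P_{f_\theta},P_{f_{\widehat\theta}})\lesssim(m^{-2}+m^{-3/2})/m\lesssim n^{-1/2}.$$

*With contamination.* Let $S$ be the second row. Then $\|f_\theta-\mathbf 1_Sf_\theta\|_1\le m^{-5/2}=n^{-1/2}$. By (3), $P_{\mathbf 1_Sf_\theta}$ is a permitted contamination of $P_{f_\theta}$. Hence
$$\mathfrak M_\varepsilon(k,\mu)\ge\mathfrak M_0(k_S,\mu)-\varepsilon.$$

Let $g_j=m^{-1/2}f_{e_j}$, where $e_j$ are the coordinate vectors. These functions have disjoint supports and $\int_Sg_j^2d\mu\le m^{-5}=1/n$. They are admissible on $S$, and $G=m^{-2}=n^{-2/5}$ there. Lemma 11 completes the proof. ∎

### C.5 Proof of Theorem 9

Constants in this proof depend on $r,s,d,\alpha$. Let $R_n=n^{1/(\alpha+d)}$. For $R\ge1$, define

$$
B_R=\{x:R\le1+|x|<2R\},\qquad h_R=\Big(\frac{R^{\alpha+d}}n\Big)^{1/(2s+d)},\qquad T(R)=R^{d/2-\alpha}h_R^s.
$$

For $R\le R_n$ we have $h_R\le1$. Moreover,

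$$T(R)=n^{-\beta_1}R^{(\alpha+d)(\beta_1-\beta_2)},\qquad T(1)=n^{-\beta_1},\qquad T(R_n)=n^{-\beta_2}.$$

*Upper bound.* Use the cells $B_R$ with $R=1,2,4,\dots$ not exceeding $R_n$, and one outer cell. Cover $B_R$ by $O((R/h_R)^d)$ disjoint cubes of side $h_R$. Let $E_R$ be spanned by the representers of the functionals $u\mapsto\int_Qu(x)x^\nu dx$, where $Q$ is one of these cubes and the multi-index $\nu$ has order less than $s$.

If $u\perp E_R$, the scaled Poincaré inequality of order $s$ on each cube gives $\int_{B_R}u^2dx\lesssim h_R^{2s}\|u\|^2$. In Lemma 12 we may therefore take

$$\gamma_R\lesssim R^{-\alpha}h_R^{2s},\qquad(m_R+1)/n\lesssim(R/h_R)^d/n=R^{-\alpha}h_R^{2s}.$$

Since $\mu(B_R)\lesssim R^{d-\alpha}$, this cell contributes $O(T(R))$. On the outer cell, take $E=\{0\}$ and $\gamma\lesssim R_n^{-\alpha}$. It contributes $O(T(R_n))$. As $\beta_1\ne\beta_2$, the sum over dyadic $R$ is geometric, and the total is $O(n^{-\beta_1}+n^{-\beta_2})$.

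*Lower bound.* Fix a nonzero smooth function $\chi$ supported in the ball of radius $1/4$. For $R\in\{1,R_n\}$, place a number of order $(R/h_R)^d$ of functions

$$g_i(x)=cR^{-d/2}h_R^s\,\chi\big((x-x_i)/h_R\big)$$

with disjoint supports in $B_R$. Then

$$\sum_i\|g_i\|^2\lesssim c^2,\qquad\int g_i^2\,d\mu\lesssim c^2/n,\qquad\int G\,d\mu\gtrsim c\,T(R).$$

For small $c$, the family is admissible on all of $\mathbb R^d$. Since $\beta_1<1/2$, Lemma 11 gives $\mathfrak M_0(k,\mu)\gtrsim n^{-\min\{\beta_1,\beta_2\}}$ for large $n$. The diameter $\Delta$ is a positive constant, so the two-point argument supplies the term $\varepsilon$.

*Entropy.* For large $R$, place a number of order $R^d$ of odd functions $\chi_i(x)=\chi(x-x_i)-\chi(-x-x_i)$ in $B_R$, with all bumps disjoint. For small $c$, every $f_\omega=cR^{-d/2}\sum_i\omega_i\chi_i$ with $\omega_i=\pm1$ lies in $\mathcal H_r$. Since $\mu$ is symmetric, $A(f_\omega)$ does not depend on $\omega$. Therefore

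$$\mathrm{TV}(P_{f_\omega},P_{f_{\omega'}})\asymp R^{-d/2-\alpha}\,d_H(\omega,\omega').$$

The Varshamov–Gilbert bound [21] provides $\exp(c'R^d)$ of these distributions with mutual distances of order $R^{d/2-\alpha}$. Hence $\log N(t)\gtrsim t^{-2d/(2\alpha-d)}$ for small $t$. Substituting this into (2) proves the last claim. ∎

## Appendix D. Proof of Theorem 10

We may assume that $\bar\rho=\bar\rho_n(r)<1$, so that $U\ge r$. Take $m$ as in (10). Let $Q$ be the law of $Z_1$, and let $Q_\ell$ be the empirical distribution of the $Z_j$. For $f\in\mathcal H_r$, write

$$
a_f=\frac{p_f}{Wq}=\psi\big(f-A(f)-\log(Wq)\big),\qquad\psi(z)=\min\{1,e^z\}.
$$

This $\psi$ satisfies the hypotheses of Lemma 2. Repeat the proof of (7), adding the vector $(\log q(Z_j))_j$ to the subspace. By (10), the class $\{a_f\}$ has Rademacher complexity $O(\sqrt{m/\ell})$. The same holds for $\mathcal F_U$.

Now $a_f\phi=\frac14\{(a_f+\phi)^2-(a_f-\phi)^2\}$, and both factors take values in $[0,1]$. By contraction, the class of products also has complexity $O(\sqrt{m/\ell})$. Symmetrization and McDiarmid's inequality give, with probability at least $1-\delta/2$,

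$$
t:=\sup_{f\in\mathcal H_r,\ \phi\in\mathcal F_U}|(Q_\ell-Q)(a_f\phi)|\lesssim\sqrt{n/\ell}\,(\bar\rho+\zeta).
$$

Letting $b\to-\infty$ shows that the same bound holds for $\phi=1$.

We have $\widehat P_f\phi=Q_\ell(a_f\phi)/Q_\ell a_f$, $P_f\phi=WQ(a_f\phi)$ and $WQa_f=1$. Hence

$$
|\widehat P_f\phi-P_f\phi|\le\widehat P_f\phi\,\big|1-WQ_\ell a_f\big|+W\big|(Q_\ell-Q)(a_f\phi)\big|\le2Wt.
$$

By Lemma 1 and the definition of $\widetilde f_r$,

$$
\mathrm{TV}(P_{f_0},P_{\widetilde f_r})\le2\,\mathrm{STV}_U(P_{f_0},P_n)+4Wt+2r/U+1/n.
$$

Finally, apply (9) with $\delta/2$ in place of $\delta$, together with the bound $\mathfrak R_n(P_{f_0},U)\lesssim\bar\rho$ from Appendix B.2. ∎
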